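\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{The Worst-Case Alphabet Size\\ of Lossy Innovation Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An innovation representation describes each symbol of a process by the past and by a random variable that is independent of the past. Painsky, Rosset and Feder showed that an exact representation of a process with $A$ symbols and $R$ contexts generally requires $R(A-1)+1$ innovation symbols. We determine how many are required, in the worst case over processes of arbitrary memory, when $\epsilon\le1$ bits per step may be lost. Up to an additive $O(A)$ with an absolute constant, the answer is $\log(1/\epsilon)/\log\frac{A}{A-1}$. If all conditional probabilities are at least $1/(2A)$, it drops to $(A-1)\log_A(1/\epsilon)$, which for large $A$ is smaller by a factor of about $\ln A$. A single formula covers every lower bound $\delta\le1/(2A)$ on the conditional probabilities, and the converse holds already for stationary Markov chains of sufficiently high order. The optimal construction is probabilistic. We also give an explicit one, which uses the same innovation law for all processes in the class and is optimal up to a factor of two and an additive $O(A)$.
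\end{abstract}

\section{Introduction}

Consider a process $X_1,X_2,\dots$ over an alphabet of size $A$. We wish to write
\[
X_k\approx g_k(Y_k,X^{k-1}),
\]
where the \emph{innovation} $Y_k$ takes $B$ values and is independent of the past $X^{k-1}$. The difficulty is that one law of $Y_k$ has to fit the conditional distribution of $X_k$ after every history.

Painsky, Rosset and Feder \cite{PRF} studied two versions of this problem. In the lossless version, a parameter count shows that $R$ contexts generally require $B\ge R(A-1)+1$, which is exponential in the Markov order. In the lossy version they maximize $I(X_k;Y_k|X^{k-1})$ for a given $B$, and they treat the case $A=B=2$. In this work we ask how far a small loss can reduce the alphabet, for every $A$ and with no limit on the memory.

Much of the subsequent literature concerns the entropy of a lossless innovation, under the name of minimum entropy coupling \cite{Kocaoglu,Li,Compton23,Compton25}. Two known constructions also bear on the alphabet size. Li \cite{Li} showed that the product of a uniform law on $A$ points and a geometric law can be aggregated to any distribution on $A$ symbols. Truncating it gives total variation error $\epsilon$ with $A\log_2(1/\epsilon)+O(A)$ atoms. Jones and Carlsson \cite{JC}, and Jones, Yu and Carlsson \cite{JYC}, found the smallest partition of an integer $n$ that can be merged into every partition of $n$ with at most $A$ parts. It repeatedly cuts off a $1/A$ fraction of what remains, and it has at most $\lceil\log_{A/(A-1)}n\rceil+1$ pieces. This is the closest earlier result. Its optimality proof requires every target to be met exactly, whereas an innovation only needs a small loss on average over the histories.

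Both constructions use order $A\log(1/\epsilon)$ symbols. A count suggests that fewer might do: $B$ atoms can be aggregated in $A^B$ ways, and the simplex has about $\epsilon^{-(A-1)}$ cells of diameter $\epsilon$. The resulting scale $A^{-B/(A-1)}$ is familiar from random number partitioning. Bovier and Kurkova \cite{BK} established it, up to a polynomial factor, for a fixed number of groups with equal cardinalities and equal target sums. For two groups see also \cite{BCP}, and \cite{Lueker} for general targets.

We show that each of the two rates governs its own range of scales. The geometric rate cannot be improved, even on average, down to the scale of the smallest conditional probabilities. Below that scale the counting rate is achievable. The resulting formula is accurate to $O(A)$ symbols, uniformly in all parameters. The two rates coincide for $A=2$, so the distinction is invisible in the binary case.

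\section{Problem Formulation}

Let $A\ge2$ and $d=A-1$, and take the alphabet to be $\{0,\dots,d\}$. Logarithms are binary unless indicated. All constants, including those in $O(\cdot)$, are absolute. A distribution is \emph{$\delta$-positive} if all its entries are at least $\delta$. A process is $\delta$-positive if $P_k=P(X_k=\cdot\,|X^{k-1})$ is almost surely $\delta$-positive for every $k$. Thus $\delta=0$ imposes no restriction.

In an innovation representation, $Y_k$ is generated from $X^k$ and fresh randomness so that it is independent of $X^{k-1}$. The variables $Y_k$ are then mutually independent. The \emph{loss} at time $k$ is the shortfall in the objective of \cite{PRF},
\[
H(X_k|X^{k-1})-I(X_k;Y_k|X^{k-1})=H(X_k|Y_k,X^{k-1}).
\]
Throughout, we assume $0\le\delta\le1/(2A)$ and $0<\epsilon\le1$, and we define
\begin{equation}\label{B0}
s=\max\{A\delta,\epsilon\},\qquad
B_0=\frac{\log(1/s)}{\log\frac{A}{A-1}}+(A-1)\log_A\frac{s}{\epsilon}.
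\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $A,\delta,\epsilon$ as above:
\begin{enumerate}
\item Every $\delta$-positive process has an innovation representation with at most $B_0+CA$ symbols and loss at most $\epsilon$ at every time.
\item There is a $\delta$-positive stationary ergodic Markov chain, of a finite order $r$ depending on $A,\delta,\epsilon$, for which loss at most $\epsilon$ at any one time $k>r$ requires at least $B_0-CA$ symbols.
\end{enumerate}
\end{theorem}

In terms of the loss, let $B$ exceed a sufficiently large constant multiple of $A$. Then the worst-case loss is $\Theta((1-1/A)^B)$ for $\delta=0$, and it is $A^{-B/(A-1)+O(1)}$ for $\delta=1/(2A)$. For ternary processes these are $\Theta((2/3)^B)$ and $\Theta(3^{-B/2})$.

In Theorem \ref{main} the law of $Y_k$ may depend on the process and on $k$. This dependence can be removed at a small cost.

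\begin{theorem}\label{universal}
There is a law, depending only on $A,\delta,\epsilon$, such that every $\delta$-positive process has i.i.d.\ innovations with this law and with loss at most $\epsilon$ conditionally on every history. It may be taken to be either
\begin{enumerate}
\item explicit, with at most $B_0+(A-1)\log_A(s/\epsilon)+O(A)$ atoms, or
\item non-explicit, with at most $B_0+O(A\log A+A\log\log(4/\epsilon))$ atoms.
\end{enumerate}
\end{theorem}

It is convenient to work with unnormalized weights. Let $w=(w_b)$ be a finite list of nonnegative weights with total $|w|$, and let $v\in\mathbb{R}^A$ be nonnegative with the same total. Define
\[
\ell(v;w)=\min\Big\{\sum_bw_bH(q_b):\ \sum_bw_bq_b=v\Big\},
\]
where the $q_b$ range over distributions on the alphabet. We say that $w_b$ is \emph{assigned} to $a$ if $q_b$ is the unit vector $e_a$, and that it is \emph{split} otherwise. An assigned weight costs nothing, and a split weight costs at most $w_b\log A$. The function $\ell$ is homogeneous in $(v,w)$, and it is subadditive when we add the vectors and concatenate the lists.

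Independence of $Y_k$ and $X^{k-1}$ means that $Y_k$ has the same law $\beta$ after every history. Given $\beta$, the coupling of $X_k$ and $Y_k$ may be chosen separately for each history. Hence the least loss with $Y_k\sim\beta$ is $\E\,\ell(P_k;\beta)$.

\section{Innovation Representation -- the General Case}\label{general}

We begin with the geometric rule of \cite{JC,JYC}, applied to the part of each probability that exceeds $\delta$.

\begin{lemma}\label{geo}
Let $N=\lceil\log(1/s)/\log(A/d)\rceil$. For every $\delta$-positive $p$, the weights
\[
\frac{1-A\delta}{A}\Big(\frac dA\Big)^{i-1},\qquad i=1,\dots,N,
\]
can be assigned so that the remainder $v$ of $p$ has all entries at least $\delta$. The total $S$ of $v$ does not depend on $p$, and $S\le A\delta+s$.
\end{lemma}
\begin{IEEEproof}
Before step $i$, the excesses of the entries over $\delta$ sum to $(1-A\delta)(d/A)^{i-1}$. The largest of them can therefore absorb the $i$th weight. After $N$ steps they sum to at most $s$.
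\end{IEEEproof}

Suppose first that $s=\epsilon$. Apply the lemma with $\delta=0$, so that $S\le\epsilon$, and add $A$ weights equal to $S/A$. Lay out these weights, and also the entries of $v$, consecutively along $[0,S]$. If the $b$th weight overlaps $n_b$ entries, then $\sum_b(n_b-1)\le d$. The cost is thus at most $(S/A)\sum_b\log n_b\le\epsilon$. This proves all the upper bounds when $s=\epsilon$. It also covers $A=2$, where $B_0$ does not depend on $\delta$.

It remains to treat $A\ge3$ and $s=A\delta>\epsilon$. Call a distribution \emph{balanced} if it is $1/(2A)$-positive. Lemma \ref{geo} gives $S\le2s$, so $v/S$ is balanced. The $N$ weights account for the first term of \eqref{B0}, and it suffices to represent $v/S$ with loss $\epsilon/(2s)$. In the next section we obtain loss $A^{O(1)-L}$ for any integer $L\ge1$. Choosing $L=\log_A(s/\epsilon)+O(1)$ then gives the stated bounds.

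\section{Innovation Representation -- the Balanced Case}

\subsection{An Explicit Solution}

Our first construction fixes one base-$A$ digit of all $A$ probabilities at once, using $2d$ weights. We use a theorem of M.~Hall \cite{Hall}: if $c_0,\dots,c_d$ are elements of an abelian group of order $A$ and their sum is zero, then there are two enumerations $\pi,\sigma$ of the group with $c_a=\pi(a)-\sigma(a)$ for all $a$. Negating $\sigma$, we may write $c_a=\pi(a)+\sigma(a)$ instead.

For $m\ge1$, let $c^{(m)}$ be the list consisting of two copies of $jA^l$ for each $1\le j\le d$ and $0\le l<m$, together with $6A$ copies of $A^m$. It has $2dm+6A$ entries.

\begin{lemma}\label{digits}
Every integer vector $v$ with total $|c^{(m)}|$ and all entries at least $2A^m$ satisfies $\ell(v;c^{(m)})=0$.
\end{lemma}
\begin{IEEEproof}
Suppose that the levels below $l$ have been assigned and that every entry of the remainder is divisible by $A^l$. The weights of level $l'$ sum to $dA^{l'+1}$, so the total of the remainder is divisible by $A^{l+1}$. Apply Hall's theorem in $\Z/A\Z$ to the remainder divided by $A^l$, with representatives $0,\dots,d$. Give symbol $a$ the weights $\pi(a)A^l$ and $\sigma(a)A^l$. Every entry is now divisible by $A^{l+1}$.

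After $m$ levels each symbol has received at most $2(A^m-1)$. The remaining entries are nonnegative multiples of $A^m$, and the last $6A$ weights fill them.
\end{IEEEproof}

The lemma allows us to work modulo one. Let $\T^d=(\mathbb{R}/\Z)^d$, write $\bar v=(v_1,\dots,v_d)\bmod1$, and set
\[
\Lambda(x;w)=\min\{\ell(v;w):\ \bar v=x\},\qquad x\in\T^d,
\]
with $\min\emptyset=\infty$. By compactness, $\Lambda$ is lower semicontinuous.

\begin{lemma}\label{lift}
Let $|w|\le A^m$ and $M=|w|+|c^{(m)}|$. Let $\beta$ be the concatenation of $w$ and $c^{(m)}$, divided by $M$. Then $\ell(p;\beta)\le\Lambda(\overline{Mp};w)/M$ for every balanced $p$.
\end{lemma}
\begin{IEEEproof}
The entries of $Mp$ are at least $3A^m$. Let $v\ge0$ have total $|w|$ and satisfy $\bar v=\overline{Mp}$. The entries $1,\dots,d$ of $Mp-v$ are integers, and so is its total $|c^{(m)}|$. Hence all its entries are integers. They are at least $2A^m$, so Lemma \ref{digits} applies.
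\end{IEEEproof}

Take $w$ to be the single weight $d$ and take $m=L$. Splitting this weight reaches every $x\in\T^d$, so $\Lambda\le d\log A$. Lemma \ref{lift} gives an explicit law with $2dL+6A+1$ atoms and loss at most $A^{1-L}$ for every balanced $p$. This proves part 1 of Theorem \ref{universal}.

\subsection{Minimizing $B$}

The next proposition removes the factor of two.

\begin{proposition}\label{torus}
There is an absolute integer constant $C_1\ge1$ with the following property. For all integers $A\ge3$ and $L\ge1$, there is a list $w$ of at most $dL+2A$ weights such that
\[
|w|\le A^{C_1},\qquad\int_{\T^d}\Lambda(x;w)\,dx\le A^{C_1-L}.
\]
\end{proposition}

The proof is given in Appendix A. The proposition concerns a uniformly distributed target. To handle an arbitrary one we use a dither, as in universal quantization \cite{Ziv}.

Let $P$ be any random balanced distribution. For $u\in[0,1]^d$, let $w^u$ be the list $w$ with the weights $u_1,\dots,u_d$ and $d-\sum_au_a$ appended. Assigning $u_a$ to $a$ and the last weight to $0$ shows that $\Lambda(x;w^u)\le\Lambda(x-u;w)$. Apply Lemma \ref{lift} to $w^u$ with $m=C_1+1$. The total $M\ge1$ does not depend on $u$, so
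\[
\int_{[0,1]^d}\E\,\Lambda(\overline{MP};w^u)\,du\le\int_{\T^d}\Lambda(x;w)\,dx\le A^{C_1-L}.
\]
Some $u$ therefore gives a law $\beta$ with $dL+O(A)$ atoms and $\E\,\ell(P;\beta)\le A^{C_1-L}$. Together with Section \ref{general}, this proves part 1 of Theorem \ref{main}.

\subsection{One Law for All Processes}

To reach every target we use the doubling argument of Erd\H{o}s and R\'enyi \cite{ER} (see also \cite{Lueker}). Call $x$ \emph{bad} for a list if its value of $\Lambda$ exceeds $2A^{C_1-L}$. For the list of Proposition \ref{torus}, the bad set $\mathcal B$ has measure at most $1/2$.

Append weights $u_1,\dots,u_d\in[0,1]$. We may assign all of them to $0$, or each $u_a$ to $a$, so the new bad set lies in $\mathcal B\cap(\mathcal B+u)$. The average measure of this intersection is $|\mathcal B|^2$. After $g=\lceil\log(dL\log A)\rceil+1$ well-chosen rounds, the bad set has measure at most $2^{-2^g}<A^{-dL}$. Every cube $x-[0,A^{-L}]^d$ then contains a point that is not bad. One more weight, equal to $dA^{-L}$, can be split to supply the difference.

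Now $\Lambda\le A^{O(1)-L}$ everywhere. Lemma \ref{lift} with $m=C_1+g+1$ gives a law with $dL+O(Ag)$ atoms that serves every balanced $p$. Since $g=O(\log(AL))$, part 2 of Theorem \ref{universal} follows.

\section{A Lower Bound on the Alphabet Size}\label{lower}

For a law $\beta$, let
\[
D(p;\beta)=\min_f\Big\|p-\sum_b\beta_be_{f(b)}\Big\|_1,
\]
where $f$ ranges over assignments of the atoms to symbols. If $a$ is a most likely symbol of $q$, then $\|q-e_a\|_1=2(1-q(a))\le-2\log q(a)\le2H(q)$. Hence
\begin{equation}\label{round}
D(p;\beta)\le2\ell(p;\beta).
\end{equation}

\begin{proposition}\label{hard}
There is a finite family of $\delta$-positive distributions $p$ of full support, and there are numbers $\pi_p>0$ with $\sum_p\pi_p<1$, such that every law $\beta$ with $\sum_p\pi_pD(p;\beta)\le2\epsilon$ has at least $B_0-O(A)$ atoms.
\end{proposition}

The proof is given in Appendix B. The family has two parts. The first consists of distributions with one likely symbol and $d$ equally unlikely ones, at many scales. These force many large atoms. The second is a fine grid at scale $\delta$, which forces many small atoms.

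It remains to build a stationary chain that visits each $p$ with probability at least $\pi_p$. For large $r$, we can label the words $c$ of length $r-1$ by distributions $p^c$ so that each member $p$ of the family labels at least $\pi_pA^{r-1}$ words. Any remaining words receive the uniform distribution. Define
\[
P\big(X_k=a\,\big|\,X_{k-r}=a',\ (X_{k-r+1},\dots,X_{k-1})=c\big)=p^c(a-a'\bmod A).
\]
For fixed $a$ and $c$, the right side sums to one over $a'$. The uniform distribution on words of length $r$ is therefore stationary, and we start the chain from it. The chain is $\delta$-positive, and it is ergodic because all these probabilities are positive.

Permuting the entries of $p$ does not change $D(p;\beta)$. Thus for $k>r$, loss at most $\epsilon$ with $Y_k\sim\beta$ implies
\[
\sum_p\pi_pD(p;\beta)\le\E\,D(P_k;\beta)\le2\epsilon.
\]
Proposition \ref{hard} now gives part 2 of Theorem \ref{main}.

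\section{Applications}

Our upper bounds control $\ell$, while the converse uses only $D$. By \eqref{round}, both theorems remain true when the loss is measured by $D/2$. This is the total variation error, or equivalently the least probability that $X_k\ne g_k(Y_k,X^{k-1})$. The two applications of \cite{PRF} are naturally stated in this form.

\subsection{Causal Inference}

The cardinality criterion of Kocaoglu et al.\ \cite{Kocaoglu} scores a direction $U\to V$ by the least number of values of a noise variable $E$, independent of $U$, with $V=g(U,E)$. Suppose that $U$ is finite, $V$ takes $A$ values, and $P(V=a|U)\ge\delta$ for all $a$. Then some model with at most $B_0+CA$ noise values matches the law of $(U,V)$ within total variation $\epsilon$, however many values $U$ takes. For some such pairs, $B_0-CA$ values are necessary. In particular, when $\delta=1/(2A)$, accuracy $A^{-c}$ needs at most $(c+O(1))A$ noise values.

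\subsection{The IKEA Problem}

Here the atoms are shelves, each shelf holds one type of item, and a customer is a distribution over $A$ types. The fraction of the customer's items that do not fit is $D/2$. Theorem \ref{universal} gives one storage unit in which every $\delta$-positive customer can store all but an $\epsilon$ fraction. To arrange it in $J$ equal columns, lay the shelves along $[0,1]$ and cut at the multiples of $1/J$. This adds at most $J-1$ shelves. By Proposition \ref{hard}, any unit with this guarantee has at least $B_0-O(A)$ shelves.

\section{Discussion}

Formula \eqref{B0} gives the worst-case price of accuracy in an innovation representation. Each further bit costs $1/\log\frac{A}{A-1}$ symbols until the loss reaches $A\delta$, and $(A-1)/\log A$ symbols afterwards. We have not optimized the constants in the $O(A)$ term, and they are large. We do not know whether a single law for all processes can attain $B_0+O(A)$, or whether the counting rate can be attained with assignments that are computable in polynomial time.

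\section*{Appendix A}

We prove Proposition \ref{torus} by a Fourier second moment argument, a standard method in random partitioning \cite{BCP,BK}. Our estimates must be uniform in $A$, and the total weight must stay bounded as $L$ grows.

Let $w_1,\dots,w_n$ be independent random weights and let $F$ be a set of assignments. Let $\nu$ be the law of $\overline{\sum_bw_be_{f(b)}}$ for $f$ uniform on $F$, with the weights held fixed. For $z\in\Z^d$ put $z_0=0$. Then
\begin{equation}\label{moment}
\E|\hat\nu(z)|^2=\frac1{|F|^2}\sum_{f,f'\in F}\prod_b\E\exp\big(2\pi\mathrm{i}\,w_b(z_{f'(b)}-z_{f(b)})\big).
\end{equation}

Let $G\subseteq\T^d$ be a finite union of translates of $[0,r]^d$, where $0<r\le1$, that are disjoint up to null sets. Let $\kappa=\mathbf 1_G/|G|$. Put $\psi(j)=(\sin(\pi rj)/(\pi rj))^2\le1$, with $\psi(0)=1$. The triangle inequality and Parseval's identity give
\[
|\hat\kappa(z)|^2\le\prod_{a=1}^d\psi(z_a),\qquad\sum_{j\in\Z}\psi(j)=\frac1r,\qquad\sum_z|\hat\kappa(z)|^2=\frac1{|G|}.
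\]
Suppose that $Z\ni0$ is a finite set with $\sum_{z\in Z\setminus\{0\}}|\hat\nu(z)|\le1/2$. The part of the Fourier series of $\nu*\kappa$ indexed by $Z$ then has modulus at least $1/2$ everywhere. Since $\nu*\kappa$ vanishes outside $\operatorname{supp}\nu+G$, we obtain
\begin{equation}\label{uncovered}
\big|\T^d\setminus(\operatorname{supp}\nu+G)\big|\le4\sum_{z\notin Z}|\hat\nu(z)|^2|\hat\kappa(z)|^2.
\end{equation}
Let $C_0$ be a sufficiently large absolute constant, determined by the second case below.

\subsection*{The case $L\le A^{C_0}$}

Here factors polynomial in $L$ are harmless. Let $c=\lceil dL/A\rceil$ and $n=cA\le AL$. Take the $w_b$ uniform on $[0,1]$, and let $F$ consist of the assignments that give exactly $c$ weights to each symbol. Take $G=[0,r]^d$ and $Z=\{0\}$, and call the uncovered set $U_r$.

For $z\ne0$, let $\mathbf k=(k_0,\dots,k_j)$, with $j\ge1$, be the sizes of the level sets of $(z_0,\dots,z_d)$. Write $\mathcal M(\mathbf k)=(\sum_ik_i)!/\prod_ik_i!$. A term of \eqref{moment} is one if $z_{f(b)}=z_{f'(b)}$ for all $b$, and is zero otherwise. Hence $\E|\hat\nu(z)|^2=1/\mathcal M(c\mathbf k)$.

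For a fixed partition into level sets, $\sum_z|\hat\kappa(z)|^2\le r^{-j}$. There are at most $A^j$ choices of $\mathbf k$, and at most $\mathcal M(\mathbf k)$ partitions for each. With $t=c-1$, concatenation of words shows that $\mathcal M(c\mathbf k)\ge\mathcal M(\mathbf k)\mathcal M(t\mathbf k)$. Therefore
\begin{equation}\label{caseone}
\E|U_r|\le4\sum_{j=1}^d(A/r)^j\max_{k_0,\dots,k_j}\mathcal M(t\mathbf k)^{-1}.
\end{equation}

The sequence $\phi(k)=\ln((tk)!/(t!)^k)$ is convex and $\phi(1)=0$, so $\phi(k)\le(k-1)\phi(A)/d$ for $1\le k\le A$. As $\sum_i(k_i-1)=d-j$,
\[
\ln\mathcal M(t\mathbf k)=\phi(A)-\sum_i\phi(k_i)\ge\frac jd\,\phi(A).
\]
Moreover, $e^{\phi(A)}$ is the largest of at most $n^d$ multinomial coefficients that sum to $A^{tA}$, and $tA/d\ge L-2$. Thus $\mathcal M(t\mathbf k)\ge(A^{L-2}/n)^j$. With $\theta=nA^{3-L}$, inequality \eqref{caseone} gives $\E|U_r|\le4\sum_{j\ge1}(\theta/r)^j$. It follows that $\E|U_r|\le\min\{1,8\theta/r\}$.

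Append $d$ weights equal to one. Splitting the $a$th of them between the symbols $a$ and $0$ supplies any vector in $[0,r]^d$, at total cost at most $dr\log(e/r)$. This bounds $\Lambda$ outside $U_r$. The derivative of $r\log(e/r)$ is $\log(1/r)$ and $U_1$ is empty, so
\[
\E\int\Lambda\le d\int_0^1\E|U_r|\log\frac1r\,dr\le dA^{-L}\log(eA^L)+8d\theta(L\log A)^2\le A^{O(1)-L},
\]
where we divided the integral at $r=A^{-L}$. The number of weights and their total are both at most $n+d\le dL+2A$. Some realization therefore satisfies the proposition.

\subsection*{The case $L>A^{C_0}$}

We now let the random weights decay, so that their total is bounded. We also reserve a short deterministic list, so that the weight we split is usually very small. Put
\[
m=\lfloor\sqrt L\rfloor,\quad n=dL-m,\quad\rho=A^{-n/d},\quad\eta=\frac1{10A^2},\quad K=(160A^2)^2,\quad W=An^3,\quad V=3A^4n^3.
\]
For large $C_0$ we have $m\ge2$, $L\le dL/2\le n\le AL$, and
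\begin{equation}\label{large}
n\ge2A^2/\eta^2,\qquad(3A^2n^3)^Ae^{-n/(4A)}\le\tfrac1{20},\qquad mA^{5m+2}V\rho^\eta\le1.
\end{equation}
For the last inequality, note that $\log_A(mA^{5m+2}V)=O(\sqrt L)$, whereas $\log_A\rho^{-\eta}\ge L/(20A^2)$.

Take $w_b$ uniform on $[0,K/b^2]$. Let $F$ consist of the assignments that give at most $(1+\eta)n/A$ weights to each symbol. Chebyshev's inequality, a union bound and \eqref{large} give $|F|\ge A^n/2$. Take absolute values in \eqref{moment} and extend the sum over $f'$ to all assignments. This yields
\begin{equation}\label{product}
\E|\hat\nu(z)|^2\le2\max_{f\in F}\prod_{b=1}^n\frac1A\sum_{a=0}^d\min\Big\{1,\frac{b^2}{K|z_a-z_{f(b)}|}\Big\}.
\end{equation}
Let $Z=\{z:\|z\|_\infty\le dW\}$.

\emph{Low frequencies.} Suppose that $\|z\|_\infty=h\ge1$. Since $z_0=0$, every coordinate is at distance at least $h/2$ from some other coordinate. Each factor of \eqref{product} with $b\le\sqrt{Kh}/2$ is thus at most $1-1/(2A)$. There are at least $\min\{n,40A^2\sqrt h\}$ such factors, so
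\[
\E|\hat\nu(z)|\le\sqrt2\big(e^{-10A\sqrt h}+e^{-n/(4A)}\big).
\]
At most $(3h)^A\le e^{2A\sqrt h}$ vectors have norm $h$, and $|Z|\le(3A^2n^3)^A$. By \eqref{large},
\begin{equation}\label{low}
\E\sum_{z\in Z\setminus\{0\}}|\hat\nu(z)|\le\sqrt2\sum_{h\ge1}e^{-8A\sqrt h}+\frac{\sqrt2}{20}\le\frac18.
\end{equation}

\emph{High frequencies.} Join symbols $a,a'$ when $|z_a-z_{a'}|\le W$, and call the connected components clusters. If $z\notin Z$, there are $j+1\ge2$ clusters, with sizes $k_0,\dots,k_j\le d$. When $f(b)$ lies in cluster $i$, the $b$th factor of \eqref{product} is at most $(k_i/A)(1+1/n)$. By the definition of $F$,
\[
\E|\hat\nu(z)|^2\le6\rho^d\exp\Big((1+\eta)\frac nA\sum_ik_i\ln k_i\Big).
\]
Let $\gamma(k)=k\ln k/(k-1)$. On $[2,A]$ we have $\gamma'(k)=(k-1-\ln k)/(k-1)^2\ge0.3/A$, and $\gamma(A)\le A$. Hence $\gamma(k)\le(1-3\eta)\gamma(A)$ for $2\le k\le d$. This gives
\[
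(1+\eta)\sum_ik_i\ln k_i\le(1-\eta)(d-j)\gamma(A).
\]
Since $n\gamma(A)/A=\ln(1/\rho)$, we conclude that
\begin{equation}\label{high}
\E|\hat\nu(z)|^2\le6\rho^{j+\eta(d-j)}.
\end{equation}

To sum over the vectors with $j+1$ clusters, choose a representative in each cluster, using $0$ for the cluster that contains it. Each of the other $d-j$ symbols is described by its name, its representative and an offset of modulus at most $dW$. This allows at most $V^{d-j}$ descriptions. Summing over the values at the $j$ nonzero representatives, we find that these vectors contribute at most $V^{d-j}r^{-j}$ to $\sum|\hat\kappa(z)|^2$. For $j=d$ we use the bound $1/|G|$ instead. Thus
\begin{equation}\label{energy}
\E\sum_{z\notin Z}|\hat\nu(z)|^2|\hat\kappa(z)|^2\le\frac{6\rho^d}{|G|}+6\sum_{j=1}^{d-1}(\rho/r)^j(V\rho^\eta)^{d-j}.
\end{equation}

\emph{The split weight.} Put $r_i=A^{i^2-L}$ for $1\le i<m$, and $r_m=1$. Append the weights $\lambda_i=Ar_i$ for $1\le i\le m$. The list now has $dL$ entries, and its total is at most $2K+A+1=A^{O(1)}$. For $i<m$ let
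\[
G_i=[0,r_i]^d+\Big\{\overline{\textstyle\sum_{i<l<m}\lambda_le_{a_l}}:\ a_l\in\{0,\dots,d\}\Big\}.
\]
The $\lambda_l$ appearing here are distinct negative powers of $A$, and they are multiples of $r_i$. Different choices of the $a_l$ thus give different points of the grid of spacing $r_i$ in $\T^d$. Hence $|G_i|=A^{m-1-i}r_i^d$.

Let $U_i$ be the complement of $\operatorname{supp}\nu+G_i$. A point outside $U_i$ can be reached by splitting only $\lambda_i$, with $\lambda_1,\dots,\lambda_{i-1}$ and $\lambda_m$ assigned to $0$. Every point can be reached by splitting only $\lambda_m$. Using the smallest possible index at each point, we get
\begin{equation}\label{ladder}
\int\Lambda\le\Big(\lambda_1+\sum_{i<m}\lambda_{i+1}|U_i|\Big)\log A.
\end{equation}

Let $Q_i$ be the sum on the left of \eqref{energy} for $G=G_i$, before taking the expectation. For $i<m$ and $1\le j<d$ we have
\[
\frac{\rho^d}{|G_i|}=A^{1+i-di^2}\le A^{1+i-2i^2},\qquad(\rho/r_i)^j\le A^{m-i^2},\qquad\lambda_{i+1}\le A^{(i+2)^2+1-L}.
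\]
It follows from \eqref{large} and \eqref{energy} that
\[
\E\sum_{i<m}\lambda_{i+1}Q_i\le6A^{-L}\Big(\sum_{i\ge1}A^{6+5i-i^2}+mA^{5m+2}V\rho^\eta\Big)\le12A^{13-L}.
\]
By Markov's inequality, $\sum_{i<m}\lambda_{i+1}Q_i\le24A^{13-L}$ with probability at least $1/2$. By \eqref{low}, the hypothesis of \eqref{uncovered} holds with probability at least $3/4$. Fix weights for which both events occur. Then $|U_i|\le4Q_i$ for all $i$, and \eqref{ladder} gives $\int\Lambda\le A^{O(1)-L}$. \hfill$\square$

\section*{Appendix B}

We prove Proposition \ref{hard}. Put $x_i=i^4s/A$ and $I=\lfloor s^{-1/4}\rfloor$. The first part of the family is
\[
p^{(i)}=(1-dx_i,x_i,\dots,x_i),\qquad\pi_{p^{(i)}}=\frac1{4i^2},\qquad1\le i\le I.
\]
Targets with one large part also drive the exact optimality proof in \cite{JYC}. The second part is present only when $17\epsilon\le\delta$. It consists of all $p$ whose entries $p_1,\dots,p_d$ lie in $(\delta+17\epsilon\Z)\cap[\delta,2\delta]$, with equal numbers $\pi_p$ that sum to $1/2$. All members are $\delta$-positive and have full support, and $\sum_p\pi_p<1$.

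Let $\beta$ satisfy the hypothesis, and let $T(y)$ be the total mass of its atoms of size at most $y$. Put $y_0=x_{49}$ and $\tau=\max\{1,T(y_0)/s\}$. Let $N_+$ and $N_-$ be the numbers of atoms of size greater than $y_0$ and at most $y_0$, respectively.

\subsection*{Large atoms}

We claim that
\begin{equation}\label{plus}
N_+\ln(A/d)\ge\ln(1/s)-\ln\tau-194.
\end{equation}
If $I<48$, then $\ln(1/s)<16$ and there is nothing to prove. Assume that $I\ge48$.

The hypothesis gives $D(p^{(i)};\beta)\le8i^2s$. In an optimal assignment for $p^{(i)}$, suppose that $j$ of the symbols $1,\dots,d$ receive an atom larger than $x_{i+1}$. Each of them has error at least $x_{i+1}-x_i\ge x_i/i$. The other $d-j$ symbols receive at most $T(x_{i+1})$ in total. Hence
\[
8i^3s\ge jx_i+\max\{0,(d-j)x_i-T(x_{i+1})\}\ge dx_i-T(x_{i+1}).
\]
Using $A/d\le2$ and $x_i\ge(1-8/i)x_{i+2}$, we obtain
\begin{equation}\label{tail}
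T(x_{i+1})\ge(1-16/i)\,dx_i\ge(1-24/i)\,dx_{i+2},\qquad48\le i\le I.
\end{equation}
In particular, $T(y_0)\ge s$ and $T(x_{I+1})\ge1/4$.

Starting from the mass $T(y_0)$, add the atoms with sizes in $(y_0,x_{I+1}]$ in increasing order. Consider one of size $\alpha\in(x_{i+1},x_{i+2}]$, and let $t_-$ and $t_+=t_-+\alpha$ be the accumulated masses before and after it. We show that
\begin{equation}\label{step}
\ln\frac{t_+}{t_-}\le\ln\frac Ad+48\int_{t_-}^{t_+}\Big(\frac st\Big)^{1/4}\frac{dt}t.
\end{equation}
This is immediate if $d\alpha\le t_-$. Otherwise $t_+<A\alpha\le(2i)^4s$, so that $24/i\le48(s/t_+)^{1/4}$. By \eqref{tail}, $t_-\ge(1-24/i)d\alpha$. Concavity of the logarithm now gives
\[
(1-24/i)\ln(1+\alpha/t_-)\le\ln\big(1+(1-24/i)\alpha/t_-\big)\le\ln(A/d),
\]
and \eqref{step} follows.

Sum \eqref{step} over these atoms. The integral terms add up to at most $192$, because $T(y_0)\ge s$. The left sides add up to at least $\ln(1/(4\tau s))$. This proves \eqref{plus}.

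\subsection*{Small atoms}

Bound \eqref{plus} weakens when the small atoms carry much mass. We show that this mass has its own cost:
\begin{equation}\label{minus}
N_-\ge d\log_A\frac s\epsilon+\frac{T(y_0)}{3y_0}-7A.
\end{equation}
Note that $d\log_A(17A)\le6A$. If $\delta<17\epsilon$, then $s/\epsilon\le17A$, and \eqref{minus} follows from $N_-\ge T(y_0)/y_0$.

Otherwise $s=A\delta$ and $y_0\ge3\delta$. The second part of the family has at least $(\delta/(17\epsilon))^d$ members, and the average of $D$ over it is at most $4\epsilon$. At least half of its members therefore have $D\le8\epsilon$. Their optimal assignments are distinct, since the members are at least $17\epsilon$ apart in $\ell_1$ distance.

Each of these assignments $f$ gives every nonzero symbol a mass of at most $3\delta\le y_0$. Thus it sends all the large atoms to $0$, and the total mass $\mu(f)$ sent to nonzero symbols is at most $dy_0$. Summing $A^{d-\mu(f)/y_0}$ over all assignments of the small atoms, we get
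\[
\frac12\Big(\frac{\delta}{17\epsilon}\Big)^d\le A^d\prod_{\beta_b\le y_0}\big(1+dA^{-\beta_b/y_0}\big).
\]
The function $\log_A(1+dA^{-t})$ is convex. It equals $1$ at $t=0$, and it is at most $2/3$ at $t=1$ because $2-1/A\le A^{2/3}$. It is therefore at most $1-t/3$ on $[0,1]$. Taking logarithms gives
\[
d\log_A\frac s\epsilon-d\log_A(17A)-1\le d+N_--\frac{T(y_0)}{3y_0},
\]
which implies \eqref{minus}.

Finally, $\ln(A/d)\ge1/A$ and $T(y_0)/y_0\ge A(\tau-1)/49^4$. Combining \eqref{plus} and \eqref{minus},
\[
N_++N_-\ge B_0+A\Big(\frac{\tau-1}{3\cdot49^4}-\ln\tau-201\Big).
\]
The expression in parentheses is bounded below by an absolute constant for $\tau\ge1$. \hfill$\square$

\end{document}
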